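# Private Clustering with Public Data: A Tight Trade-off for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many public and private samples are needed to cluster a mixture of $d$-dimensional Gaussians under differential privacy (DP). Suppose that we have $m$ public samples, enough to see every component, and $n$ private samples. Two components whose means are $\Delta$ standard deviations apart, the lighter of which has weight $w$, can be told apart if and only if $w(m\Delta^4+\varepsilon n\Delta^2)\gtrsim d$. Our upper bound satisfies pure DP, allows arbitrary covariances, and has no range parameters. Our lower bound holds under approximate DP.

For the separated $k$-mixtures of Bie, Kamath, and Singhal, the condition becomes $km+\varepsilon n\gtrsim d$. Their clustering algorithms use either about $d^{1.5}k^{2.5}/\varepsilon$ private samples or at least $dk$ public samples. The optimal amounts are $d/\varepsilon$ and $d/k$. We attain the first in polynomial time under concentrated DP, which removes the private PCA term from their bounds for learning mixtures.

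## 1 Introduction

Private learners for separated Gaussian mixtures usually begin by clustering. They privately compute a rule that sorts points by component, and then learn one Gaussian at a time.

Bie, Kamath, and Singhal [BKS22] showed that public data makes the first step cheaper. For $k$ separated Gaussians in $\mathbb R^d$ with weights at least $w_{\min}$, they offer two options. Given $\tilde O(1/w_{\min})$ public samples, they cluster by private PCA, at a cost of $\tilde O(d^{1.5}k^{2.5}/\varepsilon)$ private samples. Given $\tilde O(d/w_{\min})$ public samples, they cluster with no private data. Their work does not say whether either cost is necessary, or what happens in between. We ask:

> *When clustering a Gaussian mixture, how many private samples is one public sample worth?*

We show that the answer is $\Delta^2/\varepsilon$, where $\Delta$ is the separation.

### 1.1 Results

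Let $D=\sum_{i=1}^k w_iG_i$, where $G_i=\mathcal N(\mu_i,\Sigma_i)$, $\sigma_i^2=\|\Sigma_i\|>0$, and $w_i\ge w_{\min}$. For $i\ne j$, put
$$\sigma_{ij}=\max\{\sigma_i,\sigma_j\},\qquad w_{ij}=\min\{w_i,w_j\},\qquad \Delta_{ij}=\|\mu_i-\mu_j\|/\sigma_{ij}.$$
An algorithm receives $w_{\min}$, together with $m$ public and $n$ private samples from $D$. It outputs a labelling rule $h$ on $\mathbb R^d$, which must be DP with respect to the private samples. The algorithm *$\beta$-clusters* $D$ if, with probability at least $1-\beta$, there are distinct labels $c_1,\dots,c_k$ with $G_i(h=c_i)\ge1-\beta$ for all $i$.

Throughout, $\varepsilon,\rho\le1$, $\beta\le1/2$, and
$$\ell=\lceil C_0\ln(d(m+n)/\beta)\rceil$$
for a large absolute constant $C_0$. We have not optimised the powers of $\ell$.

**The trade-off.** Our first two theorems match up to logarithmic factors.

**Theorem 1.1.** *There is a computationally inefficient $\varepsilon$-DP algorithm that $\beta$-clusters $D$ whenever $m\ge\ell^{14}/w_{\min}$ and every pair $i\ne j$ satisfies*
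$$\Delta_{ij}\ge\ell^5\qquad\text{and}\qquad w_{ij}\left(m\Delta_{ij}^4+\varepsilon n\Delta_{ij}^2\right)\ge\ell^{14}d.$$

**Theorem 1.2.** *Fix $k\ge2$, mixing weights with $w_1\le w_2$, and $\Delta,R>0$. Let $m\ge1/w_1$ and $\delta\le\varepsilon/\sqrt d$. Suppose that an $(\varepsilon,\delta)$-DP algorithm $\frac1{20}$-clusters every mixture that has these weights, identity covariances, $\Delta_{12}\in[\Delta,100\Delta]$, and $\Delta_{ij}\ge R$ for all other pairs. Then*
$$w_1\left(m\Delta^4+\varepsilon n\Delta^2\right)=\Omega(d).$$

The condition is pairwise, so some pairs may be resolved by public data and others by private data. For a single pair, combining the datasets gains only logarithmic factors over using the better one. The threshold is the same under pure, concentrated (zCDP), and approximate DP.

**Polynomial time.** At the separation that spectral methods require, the optimal private cost can be reached efficiently.

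**Theorem 1.3.** *There is a polynomial-time $\rho$-zCDP algorithm that $\beta$-clusters $D$ whenever $m,n\ge\ell/w_{\min}$ and every pair $i\ne j$ satisfies*
$$w_{ij}\Delta_{ij}^2\ge\ell^{17}\left(1+\frac d{n\sqrt\rho}\right).$$

**Separated mixtures.** Up to the power of the logarithm, the assumption of [BKS22] is
$$\Delta_{ij}\ge\ell^9\left(\sqrt k+\frac1{\sqrt{w_i}}+\frac1{\sqrt{w_j}}\right)\quad\text{for all }i\ne j.\tag{1}$$
It implies $w_{ij}\Delta_{ij}^2\ge\ell^{18}$ and $w_{ij}\Delta_{ij}^4\ge\ell^{18}k$. We apply Theorem 1.1, and also Theorem 1.2 with equal weights and $\Delta=R=3\ell^9\sqrt k$, to obtain the following.

**Corollary 1.4.** *Let $m\ge\ell^{14}/w_{\min}$. Mixtures satisfying (1) can be $\beta$-clustered under $\varepsilon$-DP if $km+\varepsilon n\ge d$. Conversely, $\frac1{20}$-clustering all of them requires $km+\varepsilon n=\tilde\Omega(d)$, even under $(\varepsilon,\varepsilon/\sqrt d)$-DP.*

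The table compares clustering costs under (1), without logarithms and with $\rho=\varepsilon^2$. In the fourth row, part of the public data plays the role of the private data.

| | Public samples | Private samples | Efficient |
|---|---|---|---|
| [BKS22] | $1/w_{\min}$ | $\frac{d}{w_{\min}}+\frac{d^{1.5}k^{2.5}}{\varepsilon}+\frac{\sqrt k}{w_{\min}\varepsilon}$ | yes |
| Theorem 1.3 | $1/w_{\min}$ | $d/\varepsilon+1/w_{\min}$ | yes |
| [BKS22] | $d/w_{\min}$ | $0$ | yes |
| Theorem 1.3 | $d+1/w_{\min}$ | $0$ | yes |
| Theorem 1.1 | $d/k+1/w_{\min}$ | $0$ | no |

Clustering is now always cheaper than estimating the components.

**Corollary 1.5.** *Mixtures satisfying (1) with positive definite covariances can be learned to total variation error $\alpha$, in polynomial time and under $(\varepsilon,\delta)$-DP, with*
$$m=\tilde O\left(\frac1{w_{\min}}\right)\qquad\text{and}\qquad n=\tilde O\left(\frac{d^2}{w_{\min}\alpha^2}+\frac{d^2}{w_{\min}\alpha\varepsilon}\right).$$

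This is the private sample complexity that [BKS22] obtain with $d$ times more public data. We also drop their assumption that the components are not too flat. On the other hand, our separation and our public sample size carry larger logarithmic factors than theirs.

### 1.2 Technical Overview

**Separating directions.** Our sample sizes are generally too small to locate the means or their span. We look only for a short list of unit vectors such that every two components are a few standard deviations apart along one of them. Such a vector needs correlation only about $1/\Delta$ with the difference of the means. Given the list, $\tilde O(1/w_{\min})$ public samples finish the job.

**Where the two rates come from.** A uniformly random direction has this correlation with probability $e^{-\tilde O(d/\Delta^2)}$. The difference of the averages of two random subsets of the public data has it with probability $e^{-\tilde O(1+d/\Delta^4)}$. We use these two distributions as priors for an exponential mechanism over lists. Its score is a smoothed entropy of the projected data. The score has logarithmic sensitivity, and separating a new pair raises it by about one per point of the smaller component.

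**The efficient algorithm.** We run a noisy power iteration and cut space into thin slabs along each iterate. Within a slab, the next matrix-vector product has low sensitivity. The cells are disjoint, so they share one privacy budget, and no factor of $k$ is lost.

The difficulty is that the matrix changes after every cut. However, it only decreases in the Loewner order. Read backwards, the process is a power iteration with *increasing* matrices, whose Rayleigh quotients can only grow. We deduce that $O(\ell)$ levels of cuts halve our bound on the variance in all cells and all directions at once.

**The lower bound.** The algorithm may output any classifier, so it gives us no mean estimate to attack. We smooth the classifier with a Gaussian and apply a fingerprinting argument to its gradient, which always has norm at most one.

### 1.3 Related Work

The closest work is [BKS22], which builds on [KSSU19] and the spectral algorithm of [AM05]. The reductions in [CKMST21, AAL23] run a non-private learner on at least $1/\varepsilon$ disjoint blocks. With the $\tilde O(d/w_{\min})$-sample learner of [AM05], this takes at least order $d/(w_{\min}\varepsilon)$ samples. Server-side data is used to initialise private $k$-means in [SLS25]. Density estimation for mixtures, which needs $\Omega(d^2)$ samples, is treated in [BBCKS23, AMN24]. Our use of subsets of the public data follows the compression view of [BBCKS23].

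Without privacy, the rate $d/(w\Delta^4)$ is known for balanced spherical mixtures [Nda22, EGV24]. The latter work also gives low-degree evidence that efficient algorithms need about $d$ samples when $\Delta^2\approx k\ll\sqrt d$. The gap between the last two rows of our table may therefore be inherent, though we do not prove this. The rate $d/(\varepsilon\Delta^2)$ has a supervised analogue in private large-margin learning [NUZ20].

Several of our tools are borrowed. Private power iteration appears in [HP14], and with clipping for Gaussian data in [EN26]. Recursive splitting along random power iterates is used for non-private clustering in [DKKLT22]. That privacy prevents overfitting is the theme of [DFHPRR15]. Our empty-annulus test is the "terrific ball" test of [KSSU19, BKS22]. The lower bound uses fingerprinting [BUV14] in its score form [CWZ23], and treats the public and private scores separately as in [BCMNUW20, STU25].

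## 2 Preliminaries

### 2.1 Notation

- For a finite list $V$ of unit vectors, $\|z\|_V=\max_{v\in V}|\langle z,v\rangle|$. This is $0$ if $V$ is empty.
- A quantity is *polynomial* if it is at most $(d(m+n)\ell)^{O(1)}$. It is *negligible* if it is at most a polynomial times $e^{-\Omega(\ell)}$. An event holds *with high probability* (w.h.p.) if it fails with negligible probability.
- No hidden constant depends on $C_0$. We choose $C_0$ last, so that $\ell$ exceeds any absolute constant we need and each negligible quantity below is less than $\beta/(100m)$.
- The public data is split into four blocks $A_0,\dots,A_3$ of size $\lfloor m/4\rfloor$.

### 2.2 Useful Concentration Inequalities

We use two standard facts without comment. First, if $g\sim\mathcal N(0,K)$ and $u$ is fixed, then w.h.p. $\langle g,u\rangle^2\le\ell\,u^TKu$ and $\|g\|^2\le\ell\operatorname{tr}(K)/5$. Second, if $Nw_i=\Omega(\ell)$, then w.h.p. at least $Nw_i/2$ of $N$ samples come from component $i$.

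The next inequality holds for all log-concave distributions.

**Lemma 2.1 ([LS93, Gué99]).** *For a Gaussian vector $x$, a seminorm $|\cdot|$, a point $a$, $r\ge0$, and $t\ge1$,*
$$\Pr[|x-a|>tr]\le\Pr[|x-a|>r]^{(t+1)/2}.$$

### 2.3 Privacy Preliminaries

Two inputs are neighbours if they have the same public data and differ in one private point. Let $P,Q$ denote the output distributions on neighbours. An algorithm is $(\varepsilon,\delta)$-DP if always $P(E)\le e^\varepsilon Q(E)+\delta$, and it is $\varepsilon$-DP if $\delta=0$ [DMNS06]. It is $\rho$-zCDP if the Rényi divergences always satisfy $D_a(P\|Q)\le\rho a$ for all $a>1$ [BS16].

These guarantees survive post-processing, and their parameters add under adaptive composition. We also use the following facts from [BS16]:

- $\varepsilon$-DP implies $\frac{\varepsilon^2}2$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
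- Adding $\mathcal N(0,\tau^2I)$ to a function of $\ell_2$-sensitivity $s$ is $\frac{s^2}{2\tau^2}$-zCDP.

**Lemma 2.2 (No Overfitting).** *Suppose that a $1$-zCDP algorithm takes at most $m+n$ samples from $D$ and outputs a list $V$ of unit vectors, whose length is polynomial w.h.p. Then w.h.p., for all $i$, every input point $x$ from component $i$ has $\|x-\mu_i\|_V\le\sqrt\ell\,\sigma_i$.*

*Proof.* Condition on the components of the samples, fix one sample $x$, and let $q$ be the polynomial length bound. Let $E$ be the event that $|V|\le q$ and $\|x-\mu_i\|_V>\sqrt\ell\sigma_i$.

If the algorithm is given an independent copy of $x$ in place of $x$, then $E$ has probability at most $2qe^{-\ell/2}$. By Cauchy–Schwarz, $D_2(P\|Q)\le2$ implies $P(E)\le e\sqrt{Q(E)}$. Averaging over the data with Jensen's inequality shows that $E$ also has negligible probability in the real run. A union bound over $x$ finishes the proof. ∎

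## 3 Clustering Gaussian Mixtures

We first reduce clustering to finding separating directions. We then give one pure DP algorithm and one zCDP algorithm for finding them.

### 3.1 Finding the Scales

The $\sigma_i$ are unknown and may be arbitrarily far apart. We use $A_0$ to list candidate scales, and to ensure that each private point is used at only a few of them.

Let $\mathrm{sc}(x)=\min_{a\in A_0}\|x-a\|$. Let $\mathcal S$ be the set of powers of two that lie within a factor $e^{2\ell}$ of some nonzero distance between points of $A_0$. It has polynomial size. A point $x$ is *active* at $\sigma\in\mathcal S$ if $\mathrm{sc}(x)/\sigma\in[e^{-6\ell},e^{6\ell}]$. Every point of $\mathbb R^d$ is active at no more than $18\ell$ scales.

**Lemma 3.1.** *W.h.p. over $A_0$, the following holds for every $i$. The set $\mathcal S$ meets $[\sigma_i,2\sigma_i)$, and a fresh $x\sim G_i$ has $\mathrm{sc}(x)/\sigma_i\in[e^{-\ell},e^\ell]$ w.h.p.*

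*Proof.* Projecting onto a top eigenvector of $\Sigma_i$ shows that $x$ lies within $e^{-\ell}\sigma_i$ of any fixed point with probability at most $e^{-\ell}$. Also, w.h.p. $A_0$ has two points from $G_i$, and two samples from $G_i$ lie within $2\sigma_i\sqrt{d\ell}\le e^\ell\sigma_i$ of each other. Both claims follow. ∎

We condition on this event. A pair $i\ne j$ is *comparable* if $\sigma_i/\sigma_j\in[e^{-4\ell},e^{4\ell}]$. Its *scale* is the element of $\mathcal S$ in $[\sigma_{ij},2\sigma_{ij})$. W.h.p., all samples outside $A_0$ from a comparable pair are active at the scale of that pair.

**Definition 3.2.** A list $V$ *separates* $i$ and $j$ if $\|\mu_i-\mu_j\|_V\ge\ell^2\sigma_{ij}$.

### 3.2 From Directions to Clusters

Define $\mathrm{dist}_a(x)=\|x-a\|_V$ if $\mathrm{sc}(x)/\mathrm{sc}(a)\in[e^{-2\ell},e^{2\ell}]$, and $\mathrm{dist}_a(x)=\infty$ otherwise.

> **Algorithm 1: $\mathrm{PubLabeller}(V)$**
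>
> 1. For each $a\in A_2$, let $r_a$ be the least finite $r$ such that at least $w_{\min}|A_3|/2$ points of $A_3$ have $\mathrm{dist}_a\le r$, and none has $\mathrm{dist}_a\in(r,3r]$. Discard $a$ if there is no such $r$.
> 2. Return the rule $h$ that maps $x$ to the first $a\in A_2$ with $\mathrm{dist}_a(x)\le\ell r_a$, or to $\bot$ if there is none.

**Lemma 3.3.** *Let $m\ge\ell/w_{\min}$. Suppose that $V$ has polynomial length, is independent of $A_2$ and $A_3$, and separates all comparable pairs. Then w.h.p. Algorithm 1 gives the components distinct labels, and errs with negligible probability on each component.*

*Proof.* Write $w=w_{\min}$. Call a point $x$ from component $i$ *typical* if $\mathrm{sc}(x)/\sigma_i\in[e^{-\ell},e^\ell]$ and $\|x-\mu_i\|_V\le\sqrt\ell\sigma_i$. A fresh point is typical w.h.p., and hence so are all points of $A_2\cup A_3$. For typical $a$ from component $i$ and typical $x$ from component $j$,
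$$\mathrm{dist}_a(x)=\|x-a\|_V\le2\sqrt\ell\sigma_i\ \text{ if }j=i,\qquad \mathrm{dist}_a(x)\ge\ell^2\sigma_i/2\ \text{ if }j\ne i.\tag{2}$$
In the second case, either the distance is infinite, or the pair is comparable and therefore separated.

W.h.p. $A_2$ meets every component, and $A_3$ has at least $w|A_3|/2$ points from each. By (2), $r_a$ then exists and is at most $2\sqrt\ell\sigma_i$. In particular, $a$ claims no typical point of another component.

It remains to show that $a$ claims nearly all of its own component. Apply the Chernoff bound to $O(1/w)$ quantile intervals of $\mathrm{dist}_a$. W.h.p., every interval containing no point of $A_3$ has $D$-mass at most $w/100$, and every interval $[0,r]$ containing $w|A_3|/2$ points has $D$-mass at least $w/4$.

Let $p=G_i(\|x-a\|_V\le r_a)$. Allowing for atypical points, we get $w_ip\ge w/5$. By Lemma 2.1 with $t=3$, the annulus $r_a<\|x-a\|_V\le3r_a$ has $G_i$-mass at least $p(1-p)$. Hence $w_ip(1-p)\le w/50$, and so $1-p\le1/10$. Lemma 2.1 with $t=\ell$ now shows that $G_i(\mathrm{dist}_a>\ell r_a)$ is negligible. Thus $h$ maps all but a negligible part of $G_i$ to the first point of $A_2$ from $G_i$. ∎

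### 3.3 $\varepsilon$-DP Algorithm

Fix a scale $\sigma$, and let $\kappa_V(x,y)=\exp\left(-\|x-y\|_V/(20\ell^2\sigma)\right)$. For a dataset $Z$, define
$$\Phi(V;Z)=\min_\nu\sum_{x\in Z}-\ln\int\kappa_V(x,y)\,d\nu(y),$$
where $\nu$ ranges over probability measures on the span of $V$. The kernel is continuous and vanishes at infinity on this span, so the minimum is attained by compactness. We write $V+v$ for $V$ with $v$ appended.

**Lemma 3.4 (Properties of the Score).** *Let $N=|Z|\le m+n$.*

1. *For every point $x$, we have $0\le\Phi(V;Z\cup\{x\})-\Phi(V;Z)\le\ell$.*
2. *Suppose that $Z$ contains $g$ disjoint pairs $(x,x')$ with $\|x-x'\|_V\le2\ell^2\sigma$ and $|\langle x-x',v\rangle|\ge20\ell^3\sigma$. Then $\Phi(V+v;Z)\ge\Phi(V;Z)+g$.*

*Proof.* (1) Every summand is nonnegative, which gives the lower bound. For the upper bound, replace an optimal $\nu$ by $(N\nu+\delta_x)/(N+1)$, where $\delta_x$ is the point mass at the projection of $x$. This costs at most $N\ln(1+1/N)+\ln(N+1)\le\ell$.

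(2) Let $\nu$ be optimal for $V+v$. Put $p(x)=\int\kappa_V(x,\cdot)\,d\nu$ and $p^+(x)=\int\kappa_{V+v}(x,\cdot)\,d\nu$, so that $p\ge p^+$. Moving $\nu$ towards $\delta_x$ cannot lower the objective. Hence $\sum_{z\in Z}\kappa_{V+v}(z,x)/p^+(z)\le N$, and so $p^+(x)\ge1/N$ for $x\in Z$.

Take one of the $g$ pairs, and any $y$. The values $\kappa_V(x,y)$ and $\kappa_V(x',y)$ are within a factor $e^{0.1}$ of each other. One of $\kappa_{V+v}(x,y)$ and $\kappa_{V+v}(x',y)$ is at most $e^{-\ell/2}$. Therefore
$$\min\{\kappa_V(x,y),\kappa_V(x',y)\}\ge0.9\left(\kappa_{V+v}(x,y)+\kappa_{V+v}(x',y)-e^{-\ell/2}\right).$$
Integrating shows that $p(x)$ and $p(x')$ are both at least $0.85\,(p^+(x)+p^+(x'))$. By AM–GM, $p(x)p(x')\ge e\cdot p^+(x)p^+(x')$. So using $\nu$ for $V$ saves at least $1$ on each pair and loses nothing elsewhere. ∎

Given a distribution $\pi$ on unit vectors, let $\Pi$ be the following prior on lists. The length is $q\ge0$ with probability $2^{-q-1}$, and the entries are independent draws from $\pi$.

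> **Algorithm 2: $\mathrm{SelectDirections}_{\varepsilon,\pi}(X)$**
>
> 1. Set $\eta=\varepsilon/(36\ell^2)$.
> 2. For each $\sigma\in\mathcal S$, let $Z_\sigma$ be the points of $X$ that are active at $\sigma$. Sample $V_\sigma$ with density proportional to $e^{\eta\Phi(V;Z_\sigma)}$ with respect to $\Pi$.
> 3. Return the concatenation of the lists $V_\sigma$.

**Lemma 3.5.** *Algorithm 2 is $\varepsilon$-DP, and its output has polynomial length w.h.p. Suppose that $X$ consists of $N$ samples from $D$, independent of $A_0$ and $\pi$. Let $i,j$ be comparable, and let $H=\{v:|\langle\mu_i-\mu_j,v\rangle|\ge\ell^4\sigma_{ij}\}$. If*
$$\varepsilon Nw_{ij}\ge72\ell^2\left(\ell+\ln\frac1{\pi(H)}\right),\tag{3}$$
*then w.h.p. the output separates $i$ and $j$.*

*Proof.* We start with privacy, which follows the usual argument for the exponential mechanism [MT07]. By Lemma 3.4(1), adding a point to $Z_\sigma$ multiplies both the unnormalised density and the normaliser by factors in $[1,e^{\eta\ell}]$. Replacing a point of $X$ causes at most $36\ell$ additions and removals over all scales. The total privacy loss is thus at most $36\ell^2\eta=\varepsilon$.

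Since $0\le\Phi\le N\ell$, we have $\Pr[|V_\sigma|\ge q]\le e^{N\ell}2^{-q}$. This bounds the length.

Now let $\sigma$ be the scale of the pair. Let $C_i$ and $C_j$ be the points of $X$ from the two components. W.h.p. these points are all active, and both sets have size at least $g=Nw_{ij}/2$. Let $H'$ consist of the $v\in H$ along which every point of $C_i\cup C_j$ is within $\sqrt\ell\sigma$ of its mean. Then $\mathbb E\,\pi(H\setminus H')\le2Ne^{-\ell/2}\pi(H)$, so w.h.p. $\pi(H')\ge\pi(H)/2$ by Markov's inequality. Fix such a dataset.

Call a list $V$ *bad* if $\|x-x'\|_V\le2\ell^2\sigma$ for all $x\in C_i$ and $x'\in C_j$. For $v\in H'$, all these pairs have
$$|\langle x-x',v\rangle|\ge\ell^4\sigma/2-2\sqrt\ell\sigma\ge20\ell^3\sigma.$$
By Lemma 3.4(2), appending any $v\in H'$ to a bad list raises its score by at least $g$. The map $(V,v)\mapsto V+v$ is injective, and $\Pi$ gives $V+v$ the measure $\frac12\Pi(dV)\pi(dv)$. Consequently,
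$$1\ge\Pr\left[V_\sigma=V+v\text{ for a bad }V\text{ and some }v\in H'\right]\ge\tfrac12\pi(H')\,e^{\eta g}\Pr[V_\sigma\text{ is bad}].$$
By (3), $V_\sigma$ is bad with probability at most $4e^{-\ell}$. Together with Lemma 2.2, this shows that w.h.p. $\|\mu_i-\mu_j\|_{V_\sigma}\ge2\ell^2\sigma-2\sqrt\ell\sigma\ge\ell^2\sigma_{ij}$. ∎

*Proof of Theorem 1.1.* We use two priors. Let $\pi_{\mathrm{Priv}}$ be uniform on the sphere. To sample from $\pi_{\mathrm{Pub}}$, choose $b$ uniformly from $\{1,\dots,|A_0|\}$, choose two uniform $b$-subsets of $A_0$, and normalise the difference of their averages. If the difference is zero, use a fixed unit vector.

Run Algorithm 2 on the private data with $(\varepsilon,\pi_{\mathrm{Priv}})$, and on $A_1$ with $(1,\pi_{\mathrm{Pub}})$. Pass the concatenated outputs to Algorithm 1. This is $\varepsilon$-DP. By Lemmata 3.3 and 3.5, it suffices to verify (3) in one of the two runs for each comparable pair. Fix such a pair, rescale so that $\sigma_{ij}=1$, and write $u=\mu_i-\mu_j$ and $\Delta=\|u\|$.

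**Case 1: $\Delta^4\ge d$ or $mw_{ij}\Delta^4\ge\ell^{14}d/2$.** Then $mw_{ij}\ge\ell^{14}(1+d/\Delta^4)/4$. Let $b=\lceil\ell^{10}d/\Delta^4\rceil$. W.h.p. $A_0$ has at least $b$ points from each of the two components. The averages of the first $b$ from each differ by $u+\xi$, where $\xi\sim\mathcal N(0,(\Sigma_i+\Sigma_j)/b)$. W.h.p.,
$$\frac{\langle u,u+\xi\rangle}{\|u+\xi\|}\ge\frac{\Delta^2/2}{\Delta+\sqrt{\ell d/b}}\ge\frac{\min\{\Delta,\ell^{4.5}\}}4\ge\ell^4.$$
Hence $\pi_{\mathrm{Pub}}(H)\ge m^{-2b-1}$. The right side of (3) is then $O(\ell^3b)=O(\ell^{13}(1+d/\Delta^4))$, so (3) holds for the public run.

**Case 2: otherwise.** Then $\varepsilon nw_{ij}\ge\ell^{14}d/(2\Delta^2)$ and $d/\Delta^2\ge1$. Put $t=\ell^4/\Delta\le1/2$, and write a uniform direction as $\xi/\|\xi\|$ with $\xi\sim\mathcal N(0,I)$. Take $u$ as the first axis. The direction lies in $H$ if $\sum_{r\ge2}\xi_r^2\le2d$ and $\xi_1^2\ge3t^2d$. Hence $\ln(1/\pi_{\mathrm{Priv}}(H))=O(1+t^2d)$. The right side of (3) is then $O(\ell^{10}d/\Delta^2)$, so (3) holds for the private run. ∎

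### 3.4 $\rho$-zCDP Algorithm

Set
$$L=4\ell^6,\qquad\lambda_*=L^2\max\left\{1,\frac{\ell^4d}{n\sqrt\rho}\right\}.$$
Fix a scale $\sigma$, divide all points by $\sigma$, and let $Z$ be the active private points. For a cell $B\subseteq\mathbb R^d$ containing $N_B$ points of $Z$, define
$$M_B=\frac1{2nN_B}\sum_{x,y\in Z\cap B}(x-y)(x-y)^T,$$
$$q_B(v)=\frac1{2nN_B}\sum_{x,y\in Z\cap B}\mathrm{clip}_{L\sqrt d}(x-y)\cdot\mathrm{clip}_{L\sqrt\ell}\langle x-y,v\rangle.$$
Here $\mathrm{clip}_r$ projects onto the ball of radius $r$, and both quantities are zero if $N_B=0$. When nothing is clipped, $q_B(v)=M_Bv$.

The matrix $nM_B$ is the scatter matrix of $Z\cap B$ about its own mean. Moving the centre or adding points can only increase it. Hence $B\subseteq B'$ implies $M_B\preceq M_{B'}$.

> **Algorithm 3: $\mathrm{SliceDirections}_\rho(X)$**
>
> For each $\sigma\in\mathcal S$, perform $\ell$ independent *runs*, each starting from the single cell $\mathbb R^d$. A run has one *epoch* for each $\lambda=2^{\ell-1}\lambda_*,\dots,2\lambda_*,\lambda_*$, in this order. At the start of an epoch, give the current cells depth $0$. Then, for $t=0,\dots,\ell-1$:
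>
> 1. Make $\ell$ independent *passes*. A pass assigns a vector to every cell of depth at most $t$, from the top down. It draws fresh $g_B\sim\mathcal N(0,I/d)$ and sets
> $$v_B=g_B\ \text{ at depth }0,\qquad v_B=q_B(v_{B'})/\lambda+g_B\ \text{ if }B\text{ has parent }B'.$$
> The $\ell$ vectors assigned to a cell of depth $t$ in this step are its *probes*.
> 2. For each cell of depth $t$ and each of its probes $v$, draw $s$ uniformly from $[0,L]$ and cut the cell along the hyperplanes $\langle x,v\rangle\in s+L\mathbb Z$. The resulting pieces are its children.
>
> Return the normalised probes of all cells that contain a point of $A_1$.

For the analysis, we imagine that all of the countably many cells are processed. The probes of a cell depend only on that cell and its ancestors. An implementation therefore needs only the cells that meet $A_1$, and it takes polynomial time.

**Lemma 3.6 (Privacy).** *Releasing all vectors and cuts of Algorithm 3 is $\rho$-zCDP.*

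*Proof.* Each summand of $q_B$ has norm at most $b=L^2\sqrt{d\ell}$. The sum has norm at most $N_B^2b$, and adding a point to $B$ changes it by at most $2N_Bb$. So adding or removing a point changes $q_B(v)$ by at most $2b/n$.

Cells of one depth are disjoint. One level of one pass is thus a Gaussian mechanism with sensitivity at most $4b/(n\lambda_*)$ and variance $1/d$. Replacing a point affects at most $36\ell$ scales. Each scale has $\ell$ runs, and each run has at most $\ell^4$ such mechanisms. The total is at most
$$36\ell^6\cdot\frac{8b^2d}{n^2\lambda_*^2}=\frac{288\,\ell^7L^4d^2}{n^2\lambda_*^2}\le\rho.\qquad∎$$

The utility analysis rests on the following fact.

**Lemma 3.7 (Nested Power Iteration).** *Let $M_1\succeq\dots\succeq M_T\succeq0$, and let $u$ be a unit vector with $u^TM_Tu=\gamma>0$. Then $\|M_1M_2\cdots M_{T-1}u\|\ge\gamma^{T-1}$.*

*Proof.* Suppose that $M\succeq0$, $z\ne0$, and $z^TMz\ge\gamma\|z\|^2$. By Cauchy–Schwarz, the ratios $z^TM^{r+1}z/z^TM^rz$ are nondecreasing in $r$. So $z'=Mz$ satisfies $\|z'\|\ge\gamma\|z\|$ and $z'^TMz'\ge\gamma\|z'\|^2$. The last inequality remains true if $M$ is increased. Apply this to $M_{T-1},\dots,M_1$ in turn. ∎

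**Lemma 3.8 (Variance Reduction).** *Fix any dataset, any run, and any point $z\in\mathbb R^d$. W.h.p., every final cell $B$ has $\|M_B\|\le2\lambda_*$, and all probes of cells containing $z$ have norm at most $\sqrt\ell$.*

*Proof.* We analyse the ideal process that uses $M_Bv$ in place of $q_B(v)$. Given the cuts made so far, a fresh pass gives $v_B\sim\mathcal N(0,K_B)$, where $K_B=I/d$ at depth $0$, and otherwise
$$K_B=I/d+M_BK_{B'}M_B/\lambda^2.\tag{4}$$

*Cells are thin.* Suppose that $x,y\in Z\cap B'$ satisfy $(x-y)^TK_{B'}(x-y)>L^2$. Each probe $v$ of $B'$ has $|\langle x-y,v\rangle|>L$ with probability at least $0.3$, independently of the others. Any such probe puts $x$ and $y$ in different children. So w.h.p. every cell $B$ with parent $B'$ satisfies
$$(x-y)^TK_{B'}(x-y)\le L^2\quad\text{for all }x,y\in Z\cap B.\tag{5}$$
Since $K_{B'}\succeq I/d$, these pairs have $\|x-y\|\le L\sqrt d$. W.h.p. they also have $|\langle x-y,v_{B'}\rangle|\le L\sqrt\ell$ in every later pass. Thus w.h.p. nothing would be clipped, and the real and ideal processes agree when given the same randomness. Summing over pairs, we also get
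$$\operatorname{tr}(M_BK_{B'})\le L^2\qquad\text{and}\qquad\|M_B\|\le dL^2.\tag{6}$$

*Each epoch ends with $\|M_B\|\le2\lambda$.* Consider a chain of cells of depths $0,\dots,\ell$, with matrices $M_t$ and $K_t$. By (4), $K_{\ell-1}\succeq PP^T/d$, where $P=M_{\ell-1}\cdots M_1/\lambda^{\ell-1}$. Suppose that $\gamma=\|M_\ell\|>2\lambda$, and let $u$ be a top unit eigenvector of $M_\ell$. By (6) and Lemma 3.7,
$$L^2\ge\gamma\,u^TK_{\ell-1}u\ge\frac\gamma d\|P^Tu\|^2\ge\frac\gamma d\left(\frac\gamma\lambda\right)^{2(\ell-1)}>\frac{4^{\ell-1}L^2}d.$$
This contradicts $4^{\ell-1}\ge d$. The last epoch gives the first claim.

*Probes are short.* Every cell of positive depth has $\|M_B\|\le4\lambda$. In the first epoch this follows from (6), and afterwards it follows from the bound for the preceding epoch. By (4) and (6),
$$\operatorname{tr}K_B\le1+\frac{\|M_B\|\operatorname{tr}(M_BK_{B'})}{\lambda^2}\le1+\frac{4L^2}\lambda\le5.$$
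Each cell containing $z$ is determined before its probes are drawn. The second claim follows by a union bound over these $\ell^3$ probes. ∎

*Proof of Theorem 1.3.* Run Algorithm 3 and pass its output $V$ to Algorithm 1. Privacy follows from Lemma 3.6. By Lemma 3.3, it suffices to show that w.h.p. $V$ separates a given comparable pair $i,j$. We work at the scale of this pair, so after rescaling $\sigma_{ij}\in(1/2,1]$.

In each run, consider the $\ell^3$ probes of the cells that contain $\mu_i$. Call the run *safe* if, for each such probe $v$, the value $\langle\mu_i,v\rangle$ is more than $\ell^3$ away from the grid $s+L\mathbb Z$. A run is unsafe with probability at most $\ell^3\cdot2\ell^3/L=1/2$. The runs are independent given the data, so w.h.p. some run is safe.

W.h.p., the following also holds for all these probes $v$ in all runs. First, $\|v\|\le\sqrt\ell$ by Lemma 3.8. Second, every private point and every point of $A_1$ from component $r\in\{i,j\}$ satisfies
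$$|\langle x-\mu_r,v\rangle|\le\sqrt\ell\,\|v\|\le\ell.$$
For $A_1$, this holds by independence. For the private points, it follows from Lemmata 2.2 and 3.6.

Fix a safe run. W.h.p. $A_1$ has a point from component $i$. No cut parts this point from $\mu_i$, so the probes above all appear in $V$ after normalisation. Suppose that none of them separates $i$ and $j$. Then $|\langle\mu_i-\mu_j,v\rangle|\le\ell^{2.5}$ for each of them. Since $\ell^{2.5}+\ell<\ell^3$, all private points of both components lie in the final cell $B$ that contains $\mu_i$.

W.h.p. these points are active, there are at least $nw_{ij}/2$ from each component, and the two groups are at least $\|\mu_i-\mu_j\|/2\ge\Delta_{ij}/4$ apart along $\mu_i-\mu_j$. The scatter of $\lceil nw_{ij}/2\rceil$ points from each group already gives
$$\|M_B\|\ge\frac{w_{ij}\Delta_{ij}^2}{64}\ge\frac{\ell^{17}}{64}\left(1+\frac d{n\sqrt\rho}\right)>2\lambda_*.$$
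This contradicts Lemma 3.8. ∎

### 3.5 Component Estimation

*Proof of Corollary 1.5.* Apply Theorem 1.3 to half of each dataset, with $\rho=\Theta(\varepsilon^2/\ln(1/\delta))$ and with $\beta/(4(m+n))$ in place of $\beta$. With probability at least $1-\beta/2$, the resulting rule labels all remaining points correctly. The remaining public points then reveal the $k$ labels.

The learner of [AL22] estimates an arbitrary nondegenerate Gaussian to total variation error $\alpha$, in polynomial time and under $(\varepsilon,\delta)$-DP, from $n_0=\tilde O(d^2/\alpha^2+d^2/(\alpha\varepsilon))$ samples. For each label, run it on the first $n_0$ remaining private points with that label, padded if necessary and shuffled. Replacing one private point changes one entry in each of at most two of these multisets.

Estimate the weights by label counts with Laplace noise. Their total error is $\tilde O(\sqrt{k/n}+k/(\varepsilon n))\le\alpha$, because $k\le1/w_{\min}$. Adjusting the parameters by constant factors completes the proof. ∎

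The zCDP learner of [KLSU19] can be substituted here. This removes the $d^{1.5}k^{2.5}$ term from the zCDP bound of [BKS22] as well.

## 4 A Matching Lower Bound

For a measurable set $S\subseteq\mathbb R^d$, let $F_S(z)=\Pr[z+\xi\in S]$, where $\xi\sim\mathcal N(0,I)$. Differentiating the Gaussian density gives
$$\nabla F_S(z)=\mathbb E[\mathbf 1_S(z+\xi)\,\xi],\qquad\operatorname{tr}\nabla^2F_S(z)=\mathbb E[\mathbf 1_S(z+\xi)(\|\xi\|^2-d)].$$
Hence, for every $S$ and $z$,
$$\|\nabla F_S(z)\|\le1\qquad\text{and}\qquad|\operatorname{tr}\nabla^2F_S(z)|\le\sqrt{2d}.\tag{7}$$

*Proof of Theorem 1.2.* Set $\mu_2=0$, and draw $\mu_1=\mu\sim\mathcal N(0,\tau^2I)$ with $\tau^2=100\Delta^2/d$. Fix the other means at distance at least $R$ from each other and at least $100\Delta+R$ from the origin. We have $\Pr[\|\mu\|<\Delta]\le0.1$ and $\Pr[\|\mu\|>100\Delta]\le0.01$. So the mixture belongs to the stated class with probability at least $0.89$.

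Draw one extra point $x_0\sim G_1$, treat it as public, and let $S=\{x:h(x)=h(x_0)\}$. With probability at least $0.79$, the mixture is in the class, the algorithm succeeds, and $h(x_0)=c_1$. In that case $G_1(S)-G_2(S)\ge0.9$. Therefore
$$\frac12\le\mathbb E[F_S(\mu)-F_S(0)]=\int_0^1\mathbb E\langle\nabla F_S(t\mu),\mu\rangle\,dt.\tag{8}$$

Fix $t$, and condition on the components of all samples. Let $J$ be the collection of samples from $G_1$, including $x_0$. The vector field $U(\mu)=\mathbb E[\nabla F_S(t\mu)\mid\mu]$ is smooth with bounded derivatives. It depends on $\mu$ through the argument $t\mu$ and through the density of the points in $J$. Gaussian integration by parts gives
$$\mathbb E\langle U(\mu),\mu\rangle=\tau^2\,\mathbb E\operatorname{div}U(\mu)=\tau^2\,\mathbb E\left[t\operatorname{tr}\nabla^2F_S(t\mu)+\sum_{x\in J}\langle\nabla F_S(t\mu),x-\mu\rangle\right].\tag{9}$$
By (7), the first term in the bracket is at most $\sqrt{2d}$.

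**Public points.** If $J$ contains $N$ public points, then by (7) they contribute at most $\mathbb E\|\sum(x-\mu)\|\le\sqrt{Nd}$. Averaging over $N$ gives at most $\sqrt{(w_1m+1)d}$.

**Private points.** Fix a private $x\in J$. Let $S'$ be the set obtained when the algorithm receives an independent copy of $x$ in its place. Put
$$W=\langle\nabla F_S(t\mu),x-\mu\rangle,\qquad W'=\langle\nabla F_{S'}(t\mu),x-\mu\rangle.$$
Given $S'$ and $\mu$, the variable $W'$ is a centred Gaussian of variance at most $1$. So its positive and negative parts satisfy $\mathbb EW'_+=\mathbb EW'_-\le1/2$.

Given $\mu$ and all the data, $W$ and $W'$ are the same function of the outputs on two neighbouring inputs. Both are bounded in absolute value by $\|x-\mu\|$. Applying privacy and then averaging yields
$$\mathbb EW_+\le e^\varepsilon\,\mathbb EW'_++\delta\sqrt d,\qquad\mathbb EW_-\ge e^{-\varepsilon}\,\mathbb EW'_--\delta\sqrt d.$$
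Thus $\mathbb EW\le\sinh\varepsilon+2\delta\sqrt d\le4\varepsilon$. The expected number of private points in $J$ is $w_1n$.

We substitute these bounds into (8) and (9), and use $w_1m\ge1$, to obtain
$$\frac12\le\frac{100\Delta^2}d\left(3\sqrt{w_1md}+4\varepsilon w_1n\right)=300\sqrt{\frac{w_1m\Delta^4}d}+400\,\frac{\varepsilon w_1n\Delta^2}d.$$
One of the last two terms is at least $1/4$, which proves the theorem. ∎

## References

- [AAL23] J. Arbas, H. Ashtiani, C. Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. ICML 2023.
- [AL22] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.
- [AM05] D. Achlioptas, F. McSherry. On spectral learning of mixtures of distributions. COLT 2005.
- [AMN24] H. Ashtiani, M. Majid, S. Narayanan. Sample-efficient private learning of mixtures of Gaussians. arXiv:2411.02298.
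- [BBCKS23] S. Ben-David, A. Bie, C. Canonne, G. Kamath, V. Singhal. Private distribution learning with public data: The view from sample compression. arXiv:2308.06239.
- [BCMNUW20] R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, Z. S. Wu. Private query release assisted by public data. ICML 2020.
- [BKS22] A. Bie, G. Kamath, V. Singhal. Private estimation with public data. arXiv:2208.07984.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CKMST21] E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer, E. Tsfadia. Differentially-private clustering of easy instances. ICML 2021.
- [CWZ23] T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
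- [DFHPRR15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
- [DKKLT22] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. STOC 2022.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [EGV24] B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. COLT 2024.
- [EN26] A. Ene, H. L. Nguyen. Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614.
- [Gué99] O. Guédon. Kahane–Khinchine type inequalities for negative exponent. Mathematika, 1999.
- [HP14] M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. NeurIPS 2014.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
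- [KSSU19] G. Kamath, O. Sheffet, V. Singhal, J. Ullman. Differentially private algorithms for learning mixtures of separated Gaussians. NeurIPS 2019.
- [LS93] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. Random Structures & Algorithms, 1993.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [Nda22] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. Annals of Statistics, 2022.
- [NUZ20] H. L. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT 2020.
- [SLS25] J. Scott, C. Lampert, D. Saulpic. Differentially private federated $k$-means clustering with server-side data. ICML 2025.
- [STU25] A. Setlur, P. Thaker, J. Ullman. Lower bounds for public-private learning under distribution shift. arXiv:2507.17895.
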